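# State-Free Sample Complexity of Distributionally Robust Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to learn a distributionally robust policy when the dynamics are known and the disturbance laws are not. Existing guarantees grow with the cardinality or the dimension of the state space. We determine exactly when this dependence can be removed. Two conditions on the uncertainty set are together necessary and sufficient: a single worst-case expectation must be estimable, and the adversary must be able to make only boundedly many disjoint events likely. Among $\varphi$-divergence balls, these conditions select the superlinear ones. Total variation balls, and Wasserstein balls on the line, fail already with two stages and two actions. For Rényi balls of every order above one and every radius, we find the minimax sample complexity with no logarithmic gap. For example, with a chi-square ball of radius $\rho$, horizon $H$, $A$ actions and total reward in $[0,1]$, it is $\Theta\big((H+\rho H^2)\log(A(1+\rho))/\epsilon^2\big)$ samples per stage. No regularity of the dynamics or the reward is assumed.

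## 1 Introduction

In inventory management, queueing and energy storage, the state follows a known rule $s_{h+1}=F_h(s_h,a_h,w_h)$. Only the law of the disturbance $w_h$, such as demand or price, has to be learned. Two difficulties are typical. The law at deployment differs from the one that produced the data, and the state space is far larger than the data set.

Distributionally robust control addresses the first difficulty. An adversary chooses the law of each disturbance from an *uncertainty set* around the nominal law, and a policy is judged by its worst-case reward (Iyengar, 2005; Nilim and El Ghaoui, 2005). Nested risk measures, such as iterated conditional value-at-risk (CVaR), are special cases.

| Uncertainty set | Samples per stage, for arbitrary state spaces |
|---|---|
| Chi-square, radius $\rho$ | $\Theta\big(\log(A(1+\rho))\,(H+\rho H^2)/\epsilon^2\big)$ |
| CVaR, level $\tau$ | $\Theta\big(\log(A/\tau)\,(H+\frac{1-\tau}{\tau}H^2)/\epsilon^2\big)$ |
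| Cressie–Read, order $k\in(1,2)$, radius $\rho$ | $\Theta_k\big(\log(A(1+\rho))\,[H/\epsilon^2+\rho^{\frac1{k-1}}(H/\epsilon)^{\frac k{k-1}}]\big)$ |
| Kullback–Leibler (KL), radius $\kappa$ | $\Theta\big((\log A+\kappa)\,[H/\epsilon^2+(H/\epsilon)e^{\Theta(\kappa H/\epsilon)}]\big)$ |
| Any superlinear divergence; Wasserstein on $\mathbb Z^d$ | finite |
| Total variation, Hellinger, reverse KL; Wasserstein on the line | infinite |

*Table 1: Our results, for total reward in $[0,1]$. The earlier multistage bounds discussed below grow with the cardinality or dimension of the state space, so they give no finite entry here. For rewards in $[0,1]$ at each stage, replace $\epsilon$ by $\epsilon/H$.*

The statistical theory is most developed for tabular models, where bounds are at least linear in the number of states (Panaganti and Kalathil, 2022; Xu et al., 2023; Shi et al., 2023; Deng et al., 2025). Without robustness, the state space can be avoided. Sparse sampling does so with exponentially many samples in the horizon (Kearns et al., 2002). With known dynamics, one can pay instead for the support size or effective dimension of the disturbance (Guo et al., 2021; Wan et al., 2024).

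Robustness adds an obstacle. The adversary steers the state, and can steer it to places where the sample is misleading. We therefore ask: *For which uncertainty sets can a near-optimal robust policy be learned from a number of samples that does not depend on the state space, and what is that number?*

Two papers are closest to this question. Wang et al. (2025) study discounted robust control with continuous states, for Cressie–Read and Wasserstein balls. They find the optimal exponent of the sample size for value estimation. Their bounds use compactness and Lipschitz assumptions, and grow with the state dimension.

Li (2026) studies a single worst-case expectation. When absolute continuity is imposed, it can be estimated at a distribution-free rate exactly for superlinear divergences. When the adversary may leave the support, such a rate is recovered for the other divergences too. We show that this recovery does not survive a second stage.

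**Our Contributions:**
(1) We characterize state-free learnability for arbitrary uncertainty sets (Theorem 1), and resolve it for $\varphi$-divergence and Wasserstein balls (Theorems 2 and 4).
(2) We prove matching bounds for Rényi balls of every order above one, jointly in the horizon, accuracy, radius and number of actions (Theorem 3). For KL balls the bounds match up to the constant in the exponent. Both the logarithm of the number of actions and the KL radius are shown to be necessary factors.
(3) We give an error propagation bound for robust dynamic programming that needs no union bound or covering over states (Proposition 1).

**Remark 1.** Our results concern finitely many actions and a given initial state. Wang et al. (2025) also treat continuous actions and uniform value estimation. Our claims are statistical, and we do not claim computational efficiency.

## 2 Preliminaries and Problem Formulation

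**Notations:** $\mathcal W$ is a countably infinite disturbance space (see Remark 3 for the uncountable case), and $\Delta(\mathcal W)$ is the set of laws on it. We write $Pf=\mathbb E_P f$, $\mathcal F=[0,1]^{\mathcal W}$ and $[M]=\{1,\dots,M\}$. The letters $c,C$ denote positive universal constants. Throughout, $\epsilon,\delta\in(0,1)$ and $A\ge2$.

**Robust control problem:** An *uncertainty map* $\mathcal U$ assigns a nonempty set $\mathcal U(P)\subseteq\Delta(\mathcal W)$ to each law $P$. A *problem* consists of:

- an arbitrary state space $\mathcal S$ and an initial state $s_1$;
- dynamics $F_h:\mathcal S\times[A]\times\mathcal W\to\mathcal S$ for $h\in[H]$;
- a terminal reward $r:\mathcal S\to[0,1]$;
- a designation of each stage as *robust* or *nominal*.

Running rewards are included by storing their sum in the state.

Given nominal laws $P_1,\dots,P_H$, put $\mathcal U_h=\mathcal U(P_h)$ at robust stages and $\mathcal U_h=\{P_h\}$ at nominal ones. A policy $\pi$ chooses actions, possibly at random, from the history of states and actions. The adversary knows $\pi$, sees the history and $a_h$, and chooses the law of $w_h$ from $\mathcal U_h$. Let $J(\pi)$ be the infimum of $\mathbb E\,r(s_{H+1})$ over adversaries, and let $J^*=\sup_\pi J(\pi)$.

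A learner knows the problem and $\mathcal U$. It maps $n$ independent samples from each $P_h$ to a policy $\hat\pi$. Let $n^*(\epsilon,H,A)$ be the least $n$ such that every problem has a learner with
$$\Pr\big(J^*-J(\hat\pi)\le\epsilon\big)\ge3/4\quad\text{for all nominal laws.}$$
We call $\mathcal U$ **state-free learnable** if $n^*(\epsilon,H,A)<\infty$ for all $\epsilon,H,A$.

**Choices of Uncertainty Sets:**

*(i) $\varphi$-divergence balls.* Let $\varphi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and finite near $1$, with $\varphi(1)=0$. Put $\varphi'_\infty=\lim_{t\to\infty}\varphi(t)/t$. For $\rho>0$, the ball consists of the laws $Q$ with
$$D_\varphi(Q\|P)=\sum_{w:P(w)>0}P(w)\,\varphi\Big(\frac{Q(w)}{P(w)}\Big)+\varphi'_\infty\,Q\{w:P(w)=0\}\le\rho .$$
We call $\varphi$ *superlinear* if $\varphi'_\infty=\infty$. In that case every $Q$ in the ball has the form $(1+Y)P$, with $Y\ge-1$ and $PY=0$.

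*(ii) Rényi balls.* The ball of order $k\in[1,\infty]$ and radius $\kappa>0$ is the following case of (i).

- For $k=1$ it is the KL ball: $\varphi(t)=t\log t-t+1$ and $\rho=\kappa$.
- For $1<k<\infty$ it is the Cressie–Read ball: $\varphi(t)=t^k-1-k(t-1)$ and $\rho=e^{(k-1)\kappa}-1$. Order two is the chi-square ball.
- For $k=\infty$ it is $\{Q:Q\le e^\kappa P\}$, which gives CVaR at level $e^{-\kappa}$. Here $\varphi$ is zero on $[0,e^\kappa]$ and infinite beyond.

*(iii) Wasserstein balls.* For a metric $d$ on $\mathcal W$, an order $\ell\in[1,\infty)$ and $\rho>0$, the ball consists of the laws that can be coupled with $P$ so that $\mathbb E\,d^\ell\le\rho^\ell$.

**Robust Dynamic Programming:** For bounded $f$, write $L_Pf=\inf_{Q\in\mathcal U(P)}Qf$ and $L_hf=\inf_{Q\in\mathcal U_h}Qf$. Then $J^*=V_1^*(s_1)$, where
$$V^*_{H+1}=r,\qquad V_h^*(s)=\max_a L_h\big[V^*_{h+1}(F_h(s,a,\cdot))\big]$$
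(Iyengar, 2005). For a deterministic Markov policy, $J(\pi)=V_1^\pi(s_1)$, where $V^\pi$ obeys the same recursion with $a=\pi_h(s)$. By induction, changing each $L_h$ by at most $\theta$ on $\mathcal F$ changes these values by at most $H\theta$.

**Two properties of an uncertainty map:** We call $\mathcal U$ **estimable** if for every $\theta>0$ there is a finite $n_1(\theta)$ with the following property. For each $f\in\mathcal F$, some $[0,1]$-valued function of $n_1(\theta)$ samples from $P$ is within $\theta$ of $L_Pf$ with probability at least $3/4$, for every $P$. We take $n_1(\theta)\ge\theta^{-2}$, so that the sample mean does the same at nominal stages.

For $\theta\in(0,1]$, the **forcing number** $M(\theta)$ is the supremum of the integers $M$ for which there are a law $P$, disjoint sets $E_1,\dots,E_M$, and laws $Q_j\in\mathcal U(P)$ with $Q_j(E_j)\ge\theta$ for all $j$.

## 3 Algorithm and Sample Complexity

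The algorithm is phased value iteration, which uses a separate batch of samples at each stage (Kearns and Singh, 1999; Kakade, 2003). Xu et al. (2023) analyzed it for tabular robust models. It takes as input maps $\hat L_h:\mathcal F\to[0,1]$, where $\hat L_h$ is computed from the samples of $P_h$ alone.

> **Algorithm 1: Phased robust dynamic programming**
>
> 1. Set $\hat V_{H+1}=r$.
> 2. For $h=H,\dots,1$, let $f_{h,s,a}=\hat V_{h+1}(F_h(s,a,\cdot))$. Set $\hat V_h(s)=\max_a\hat L_hf_{h,s,a}$, and let $\hat\pi_h(s)$ be the smallest maximizer.
> 3. Output $\hat\pi$.

For superlinear divergences we cap the likelihood ratio. Call $B\ge1$ a **$\theta$-cap** if, for every $P$ and every $(1+Y)P\in\mathcal U(P)$,
$$P\big[\,|Y|\min(|Y|,B)\,\big]\le\theta B. \tag{1}$$
The *capped ball* is $\mathcal U^B(P)=\{(1+Y)P\in\mathcal U(P):Y\le B\}$. With $\hat P_h$ the empirical law, the *capped estimator* is $\hat L_hf=\inf_{Q\in\mathcal U^B(\hat P_h)}Qf$ at robust stages, and $\hat L_hf=\hat P_hf$ at nominal stages.

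### 3.1 Sample Complexity Results

**Theorem 1 (Arbitrary uncertainty sets).**

*(a) $\mathcal U$ is state-free learnable if and only if it is estimable and $M(\theta)<\infty$ for every $\theta\in(0,1]$. In that case, with $\theta=\epsilon/(32H)$,*
$$n^*(\epsilon,H,A)\le\frac{CH}{\epsilon}\,n_1(\theta)\log\frac{A\,M(\theta)}{\theta}.$$

*(b) Suppose $M(\theta)=\infty$ and $\epsilon\le\theta/6$. For every $M\ge2$, some problem with $H=A=2$ and $M+3$ states requires $n\ge\frac{\theta^2}{72\epsilon^2}\log\frac M2$.*

For an estimable map, $O(\log|\mathcal S|)$ samples always suffice at fixed $\epsilon,H,A$: take medians of independent estimates and apply a union bound over $(h,s,a)$. So the growth in the number of states in part (b) is the right one.

**Remark 2.** Nominal stages are used only in the necessity of $M(\theta)<\infty$. Without them, the criterion would have exceptions in which $L_Pf$ can be estimated for all $f$ at once. Examples are the map $\mathcal U(P)=\Delta(\mathcal W)$ and 1-Wasserstein balls on a totally bounded space. Theorems 2–4 include lower bounds in which every stage is robust and all stages share one law.

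**Theorem 2 ($\varphi$-divergence uncertainty sets).** *A $\varphi$-divergence ball is state-free learnable if and only if $\varphi$ is superlinear.*

*(a) If $\varphi$ is superlinear, a $\theta$-cap exists for every $\theta\in(0,1)$. Let $B$ be an $\frac{\epsilon}{2H}$-cap, and let $\kappa$ bound $\mathrm{KL}(Q\|P)$ over all $P$ and $Q\in\mathcal U^B(P)$. One may always take $\kappa=\log(1+B)$. Algorithm 1 with the capped estimator satisfies $J^*-J(\hat\pi)\le\epsilon$ with probability at least $1-\delta$ whenever*
$$n\ge2^{17}\Big(H(\log(8A)+\kappa)+\log\frac2\delta\Big)\Big(\frac1{\epsilon^2}+\frac B\epsilon\Big).$$

*(b) Suppose $\varphi$ is not superlinear and $\rho<\varphi(0)+\varphi'_\infty$. For some $\epsilon>0$, problems with $H=A=2$ require $\Omega(\log|\mathcal S|)$ samples, even if both stages are robust and share one law.*

The condition on $\rho$ in (b) only excludes balls that are all of $\Delta(\mathcal W)$.

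**Theorem 3 (Rényi uncertainty sets).** *Consider the ball of order $k$ and radius $\kappa>0$. Let $H\ge6$, $\epsilon\le1/100$ and $D=\log A+\kappa$.*

*(a) For $k\in[2,\infty]$, with universal constants,*
$$n^*=\Theta\Big(D\,\frac{H+(e^\kappa-1)H^2}{\epsilon^2}\Big).$$

*(b) For $k\in(1,2)$ and $\rho=e^{(k-1)\kappa}-1$, with constants depending only on $k$,*
$$n^*=\Theta_k\Big(D\Big[\frac H{\epsilon^2}+\rho^{\frac1{k-1}}\Big(\frac H\epsilon\Big)^{\frac k{k-1}}\Big]\Big).$$

*(c) For $k=1$,*
$$cD\Big[\frac H{\epsilon^2}+\frac H\epsilon e^{\kappa H/(16\epsilon)}\Big]\le n^*\le CD\Big[\frac H{\epsilon^2}+\frac H\epsilon e^{4\kappa H/\epsilon}\Big].$$

*The lower bounds hold even if all stages are robust and are known to share one law.*

For i.i.d. disturbances, the optimal total number of samples is therefore $H$ times these expressions. In parts (a) and (b), splitting the data into $H$ batches loses only a constant factor.

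**Remark 3.** The upper bounds of Theorems 2 and 3 also hold when $\mathcal W$ is standard Borel and $F_h,r$ are measurable. Indeed, $L^1(P_h)$ is separable, so $L_h$ is an infimum over countably many densities. Also, $\hat L_hf$ is a continuous function of the values of $f$ on the sample. Thus all value functions are measurable, and the proofs apply with integrals in place of sums.

**Theorem 4 (Wasserstein uncertainty sets).** *Let $K(R)=\sup_w|\{w':d(w,w')\le R\}|$. A Wasserstein ball is state-free learnable if and only if $K(R)<\infty$ for every $R$. On $\mathcal W=\mathbb Q$, problems with $H=A=2$ require $\Omega(\log|\mathcal S|)$ samples at $\epsilon=1/6$, even if both stages are robust and share one law.*

## 4 Sample Complexity Analysis

The analysis has three steps. Complete proofs are in Appendix B.

*Step 1: Propagating errors.* As in Xu et al. (2023), we use that $\hat V_{h+1}$ is independent of $\hat L_h$. A maximum of the errors over states would be too large, so we track an exponential moment of the accumulated error at each fixed state. At one stage, the controller's choice multiplies this moment by at most $A$. By KL duality, the adversary's choice multiplies it by at most $e^\kappa$.

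The use of KL duality to control selection bias is familiar from Russo and Zou (2016). The variance term below plays the role of the law of total variance in Azar et al. (2013).

**Proposition 1.** *Let $\mathcal U_1,\dots,\mathcal U_H$ be any nonempty sets of laws. Suppose there are laws $\bar Q_h$ with $\mathrm{KL}(Q\|\bar Q_h)\le\kappa$ for all $Q\in\mathcal U_h$. Fix $\alpha\in[0,1/2]$ and $\beta>0$, and put*
$$\sigma_h^2(f)=\inf_{Q\in\mathcal U_h}\mathrm{Var}_Qf,\qquad e_h(f)=\Big(|\hat L_hf-L_hf|-\frac\alpha2\sigma_h^2(f)\Big)_+ .$$
*If $\mathbb E\,e^{2\beta e_h(f)}\le e^\Lambda$ for every $h$ and every fixed $f\in\mathcal F$, then with probability at least $1-\delta$,*
$$J^*-J(\hat\pi)\le2\alpha+\frac2\beta\Big(H(\log A+\kappa+\Lambda)+\log\frac2\delta\Big).$$

The learner does not need to know $\bar Q_h$.

*Step 2: One-stage bounds.* The hypotheses of Proposition 1 are verified differently for the two kinds of uncertainty sets.

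**Arbitrary Uncertainty Sets:** A finite forcing number gives a bounded KL radius after a small perturbation. The proof is a greedy argument of the kind used in Feinstein's (1954) coding lemma.

**Proposition 2.** *Let $\theta\le1/2$ and $M(\theta)<\infty$. For each $P$ there is a law $\bar Q$ such that every $Q\in\mathcal U(P)$ is within total variation $2\theta$ of a law $Q'$ with $\mathrm{KL}(Q'\|\bar Q)\le\log(2M(\theta)^2/\theta)$.*

**Divergence Uncertainty Sets:** One-stage rates have been studied by Duchi and Namkoong (2021), Levy et al. (2020) and Li (2026). We need an exponential moment bound with no logarithmic loss and with the correct dependence on small radii.

**Proposition 3.** *Let $\varphi$ be superlinear, let $B$ be a $\theta$-cap, and fix $f\in\mathcal F$. Put $G(P)=\inf_{Q\in\mathcal U^B(P)}Qf-Pf$. If $\hat P$ is the empirical law of $n$ samples from $P$, then for $0<\beta\le n/(16B)$,*
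$$\mathbb E\,e^{\beta|G(\hat P)-G(P)|}\le24\exp(256\beta^2\theta B/n).$$

*Step 3: Lower bounds.* All our sample size lower bounds use one construction, the *planted problem*. There is an unknown map $i^*:[M_1]\to[M_2]$, with $M_2\ge2$. A disturbance encodes an $M_1\times M_2$ matrix of independent bits. Entry $(j,i)$ has mean $p'$ if $i=i^*(j)$, and mean $p\in(0,1)$ otherwise. The data contain $N$ independent copies of the matrix. The rest of the data is independent of these and has a law that does not depend on $i^*$.

An episode has three blocks.

1. The disturbances select a row $j$, and the states reveal nothing else. For each $j$, the adversary has a strategy, independent of the actions, that selects $j$ with probability at least $\theta$.
2. The actions select a column $i$, and nothing new is observed.
3. The state counts the ones in entry $(j,i)$ of the next $T$ disturbances, and the reward is a function of this count. The worst-case expected reward is $v$ if $i=i^*(j)$, and at most $v-\gamma$ otherwise.

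The last action of block 2 may share a stage with the first disturbance of block 3.

**Proposition 4.** *Let $\chi^2=(p-p')^2/(p(1-p))$ and $\epsilon\le\theta\gamma/3$. Suppose a learner is $\epsilon$-optimal with probability at least $3/4$ for every $i^*$. Then $\log(M_1/2)\le2N\chi^2$. If $M_2\ge4$, then also $\log(M_1M_2)\le8N\chi^2$.*

The reason is that the adversary can select any row on which the learner is wrong, so the learner has to be right on all of them.

## 5 Conclusion

Robust control with known dynamics can be learned independently of the state space exactly when the uncertainty map is estimable and has finite forcing numbers. For Rényi balls, the adversary contributes its radius $\kappa$ to the sample complexity in the same way that the controller contributes $\log A$.

We have not determined the constant in the KL exponent, or sharp rates for every superlinear divergence. Adversaries that cannot see the current action are also left open.

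# Supplementary Materials

## A Technical Results

**Lemma 1** (Boucheron et al., 2013).

*(i) For bounded $u$, $Qu\le\mathrm{KL}(Q\|\bar Q)+\log\bar Qe^u$.*

*(ii) For $f\in\mathcal F$ and $n$ i.i.d. samples, $\Pr((\hat P-P)f\ge t)\le e^{-2nt^2}$ for $t>0$. Also, $\mathbb E\,e^{t|(\hat P-P)f|}\le2\exp(t^2\mathrm{Var}_Pf/n)$ for $0\le t\le n$.*

**Lemma 2** (Polyanskiy and Wu, 2025; Tsybakov, 2009).

*(i) $D_\varphi$ is jointly convex and does not increase under mappings. Rényi balls of a fixed radius shrink as the order grows. Moreover, $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$.*

*(ii) (Le Cam) The two error probabilities of a test between $P$ and $Q$ sum to at least $\frac12(\sum\sqrt{PQ})^2$. Also, $\sum\sqrt{PQ}\ge e^{-\mathrm{KL}(P\|Q)/2}$.*

*(iii) (Fano) If $\mathrm{KL}(P_i\|P_0)\le I$ for all $i\in[M]$, any estimator of a uniformly random index has error probability $\xi$ satisfying $(1-\xi)\log M\le I+\log2$.*

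**Lemma 3** (Blanchet and Murthy, 2019, Theorem 1, with the discrete topology). *For a Wasserstein ball and $f\in\mathcal F$,*
$$L_Pf=\sup_{\lambda\ge0}\{Pf_\lambda-\lambda\},\qquad f_\lambda(w)=\inf_{w'}\{f(w')+\lambda\,d(w,w')^\ell/\rho^\ell\}.$$

**Lemma 4.** *Let $w_1,\dots,w_n$ be independent, let $P$ be the average of their laws, and let $\hat P$ be their empirical law. Let $|u|\le B$, and let $\mathcal C$ be a family of sets totally ordered by inclusion. For $0<t\le n/(2B)$,*
$$\mathbb E\exp\Big(t\sup_{E\in\mathcal C}\big|(\hat P-P)[u\mathbf 1_E]\big|\Big)\le4\exp(4t^2Pu^2/n).$$

*Proof.* Let $\zeta_i$ be independent random signs. By symmetrization (Ledoux and Talagrand, 1991, Lemma 6.3), the left side is at most
$$\mathbb E\exp\Big(\frac{2t}n\sup_{E\in\mathcal C}\Big|\sum_i\zeta_iu(w_i)\mathbf 1_E(w_i)\Big|\Big).$$
Given the sample, these sums are partial sums in one fixed order. Lévy's inequality, $\Pr(\max_j|S_j|>x)\le2\Pr(|S_n|>x)$, bounds the display by
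$$2\,\mathbb E\exp\Big(\frac{2t}n\Big|\sum_i\zeta_iu(w_i)\Big|\Big)\le4\prod_i\mathbb E\cosh\frac{2tu(w_i)}n .$$
Finally, $\cosh x\le1+x^2$ for $|x|\le1$. ∎

## B Proof of the Theorems

### B.1 Proof of Theorem 1

**Proof of Proposition 1.** Let $\psi_\pm(x)=x\pm\alpha x^2$. Both functions are nondecreasing and 2-Lipschitz on $[0,1]$, and $Q\psi_\pm(f)=\psi_\pm(Qf)\pm\alpha\mathrm{Var}_Qf$. Taking infima over $Q\in\mathcal U_h$ gives
$$L_h\psi_+(f)\ge\psi_+(L_hf)+\alpha\sigma_h^2(f),\qquad L_h\psi_-(f)\le\psi_-(L_hf)-\alpha\sigma_h^2(f).$$
Since $2|\hat L_hf-L_hf|\le2e_h(f)+\alpha\sigma_h^2(f)$, it follows that
$$\psi_+(\hat L_hf)\le L_h\psi_+(f)+2e_h(f),\qquad L_h\psi_-(f)\le\psi_-(\hat L_hf)+2e_h(f). \tag{2}$$

Define
$$Z_h^+=\psi_+(\hat V_h)-V_h^{\hat\pi}-\alpha,\qquad Z_h^-=V_h^*-\psi_-(\hat V_h)-\alpha .$$
Both are nonpositive at $h=H+1$. We claim that, for either sign,
$$Z_h(s)\le\max_a\Big\{2e_h(f_{h,s,a})+\sup_{Q\in\mathcal U_h}Q\big[Z_{h+1}(F_h(s,a,\cdot))\big]\Big\}. \tag{3}$$
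For $Z^+$, take $a=\hat\pi_h(s)$ and use the first inequality of (2). For $Z^-$, take an action attaining $V_h^*(s)$, and use $\hat V_h(s)\ge\hat L_hf_{h,s,a}$ with the second inequality. In both cases, finish with $L_hu-L_hu'\le\sup_{Q\in\mathcal U_h}Q(u-u')$.

Multiply (3) by $\beta$, apply Lemma 1(i), exponentiate, and bound the maximum by a sum:
$$e^{\beta Z_h(s)}\le e^\kappa\sum_ae^{2\beta e_h(f_{h,s,a})}\sum_w\bar Q_h(w)\,e^{\beta Z_{h+1}(F_h(s,a,w))}.$$
The functions $f_{h,s,a}$ and $Z_{h+1}$ depend only on batches $h+1,\dots,H$, which are independent of $\hat L_h$. Conditioning on those batches gives
$$\sup_s\mathbb E\,e^{\beta Z_h(s)}\le Ae^{\kappa+\Lambda}\sup_s\mathbb E\,e^{\beta Z_{h+1}(s)}.$$
Hence $\mathbb E\,e^{\beta Z_1^\pm(s_1)}\le(Ae^{\kappa+\Lambda})^H$. Apply Markov's inequality to each sign, with failure probability $\delta/2$. The result follows because $\psi_+\ge\psi_-$ implies
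$$J^*-J(\hat\pi)\le Z_1^+(s_1)+Z_1^-(s_1)+2\alpha.\qquad∎$$

**Proof of Proposition 2.** Write $M=M(\theta)$. Choose any $Q_1\in\mathcal U(P)$ and put $E_1=\mathcal W$. Given $Q_1,\dots,Q_j$, let $\mu_j=(M/\theta)\sum_{i\le j}Q_i$. If some $Q\in\mathcal U(P)$ gives mass at least $2\theta$ to $\{w:Q(w)>\mu_j(w)\}$, call this law $Q_{j+1}$ and this set $E_{j+1}$. Otherwise stop.

For $i<j$ we have $Q_i(E_j)\le(\theta/M)\,\mu_{j-1}(E_j)\le\theta/M$. If $M+1$ laws were chosen, the disjoint sets $E_i\setminus\bigcup_{i<j\le M+1}E_j$ would each have $Q_i$-mass at least $\theta$. This contradicts the definition of $M$. So the process stops with a measure $\mu$ of total mass at most $M^2/\theta$.

Let $\bar Q=\mu/\mu(\mathcal W)$ and $Q'=Q\mathbf 1_{\{Q\le\mu\}}+Q\{Q>\mu\}\,\bar Q$. Then $\mathrm{TV}(Q,Q')\le2\theta$ and $Q'\le(1+M^2/\theta)\bar Q$, which gives the KL bound. ∎

**Proof of Proposition 4.** Choosing column $i^*(j)$ in row $j$ shows that $J^*=v$. Let $\pi(i\mid j)$ be the probability that a policy selects column $i$ in row $j$. The adversary that targets row $j$ shows
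$$J(\pi)\le v-\theta\gamma\big(1-\pi(i^*(j)\mid j)\big).$$
Thus an $\epsilon$-optimal policy has $\pi(i^*(j)\mid j)\ge2/3$ for every $j$, and so determines $i^*$.

Give $i^*$ the uniform prior. Let $\xi$ be the Bayes error for recovering one row's planted column. The rows are independent, so the best probability of recovering all of them is $(1-\xi)^{M_1}$. This is at least $3/4$, whence $\xi\le1/4$ and $M_1\xi\le1/2$.

Put $I=N\chi^2$. Two hypotheses for one row differ in the laws of $2N$ bits, so by Lemma 2(ii) their affinity $\sum\sqrt{PQ}$ is at least $e^{-I}$. Averaging Le Cam's bound over pairs gives $\xi\ge e^{-2I}/4$. Therefore $M_1\le2e^{2I}$.

Each hypothesis for a row is within KL divergence $I$ of the law in which all means equal $p$. Lemma 2(iii) gives $\frac34\log M_2\le I+\log2$. If $M_2\ge4$, this implies $\log M_2\le4I$, and in particular $\log2\le2I$. Hence $\log M_1\le4I$ as well. ∎

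**Proof of Theorem 1.**

*Step 1: sufficiency.* Let $\theta=\epsilon/(32H)$ and $M=M(\theta)$. Let $\hat L_hf$ be the median of an odd number $m$ of independent estimates, each using $n_1(\theta)$ samples. By Lemma 1(ii), it is within $\theta$ of $L_hf$ except with probability $e^{-m/8}$.

For the analysis, replace each $Q\in\mathcal U_h$ at a robust stage by the law $Q'$ of Proposition 2. The resulting operators $L_h'$ are within $2\theta$ of $L_h$. So the suboptimality of $\hat\pi$ changes by at most $4H\theta$. If $m\ge16\beta$, then
$$\mathbb E\,e^{2\beta|\hat L_hf-L_h'f|}\le e^{6\beta\theta}+e^{2\beta-m/8}\le2e^{6\beta\theta}.$$
Proposition 1 with $\alpha=0$ and $\delta=1/4$ now gives
$$J^*-J(\hat\pi)\le16H\theta+\frac2\beta\Big(H\log\frac{4AM^2}\theta+\log8\Big).$$
Choosing $\beta$ to make the second term $\epsilon/2$ proves the bound in (a).

*Step 2: part (b).* Take $P_1$ and sets $E_1,\dots,E_M$ from the definition of the forcing number, and enlarge the sets to a partition. Stage 1 is robust, and selects row $j$ when $w_1\in E_j$. Stage 2 is nominal. Its action selects one of two columns, and the reward is one minus the selected bit of $w_2$.

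Take $\gamma=3\epsilon/\theta$, $p=1/2$ and $p'=1/2-\gamma$. Then $\chi^2=36\epsilon^2/\theta^2$, and Proposition 4 with $N=n$ proves (b). In particular, finite forcing numbers are necessary.

*Step 3: estimability is necessary.* Fix $f\in\mathcal F$. For each multiple $t$ of $\epsilon$ in $[0,1]$, consider the one-stage robust problem in which action 1 pays $t$ and action 2 pays $f(w)$. If $|L_Pf-t|>2\epsilon$, an $\epsilon$-optimal policy gives the better action probability greater than $1/2$.

For each $t$, take a majority vote over $O(\log(2/\epsilon))$ independent runs of a learner. With probability at least $3/4$, all these comparisons are correct. Output the largest $t$ at which action 2 wins, or zero if there is none. The output is within $3\epsilon$ of $L_Pf$, and the sample size depends on neither $f$ nor $P$. ∎

### B.2 Proof of Theorem 2

**Proof of Proposition 3.** Call $Y$ *feasible for $P$* if
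$$-1\le Y\le B,\qquad PY=0,\qquad P\varphi(1+Y)\le\rho .$$
Then $G(P)$ is the infimum of $P[Yf]$ over feasible $Y$. By (1), every feasible $Y$ has $PY^2\le\theta B$.

*Step 1: transferring a feasible solution.* In this step and the next, the samples need only be independent with average law $P$. Fix $Y$ feasible for $P$. Let $\Delta$ be the largest of the three numbers
$$\big|(\hat P-P)[Yf]\big|,\qquad\sup_{t\ge0}\big|(\hat P-P)[Y_\pm\mathbf 1\{Y_\pm>t\}]\big| .$$
Put $z=PY_+=PY_-$. Each measure $Y_\pm\hat P$ has total mass within $\Delta$ of $z$. Delete mass from each, starting at the largest values of $Y_\pm$, until exactly $(z-2\Delta)_+$ remains. Call the resulting measures $\mu_\pm$.

At most $3\Delta$ is deleted from each. Also, either all the mass or at least $\Delta$ of it is deleted. Consequently,
$$\mu_\pm\{Y_\pm>t\}\le P[Y_\pm\mathbf 1\{Y_\pm>t\}]\qquad\text{for all }t\ge0. \tag{4}$$

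Define $Y'$ by $Y'\hat P=\mu_+-\mu_-$. It lies pointwise between $0$ and $Y$, and $\hat PY'=0$. The slopes $\eta_\pm(y)=\varphi(1\pm y)/y$ are nonnegative and nondecreasing in $y>0$. By convexity, and then by (4),
$$\hat P\varphi(1+Y')\le\sum_\pm\int\eta_\pm(Y_\pm)\,d\mu_\pm\le\sum_\pm P[Y_\pm\,\eta_\pm(Y_\pm)]=P\varphi(1+Y)\le\rho .$$
So $Y'$ is feasible for $\hat P$. Since $0\le f\le1$, only deletion from the negative part can raise the objective. Therefore
$$G(\hat P)\le\hat P[Yf]+3\Delta\le P[Yf]+4\Delta .$$

*Step 2: upper deviation.* Apply Lemma 4 with $t=4\beta$ to each of the three numbers defining $\Delta$. Then let $P[Yf]$ tend to $G(P)$. For $\beta\le n/(8B)$, we obtain
$$\mathbb E\,e^{\beta(G(\hat P)-G(P))}\le12\exp(64\beta^2\theta B/n). \tag{5}$$

*Step 3: lower deviation.* Now let the sample be i.i.d. Let $\hat P'$ be the empirical law of an independent copy $w_1',\dots,w_n'$, and put $\bar P=(\hat P+\hat P')/2$.

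By Jensen's inequality, mixtures of pairs $(Q,P)$ with $Q\in\mathcal U^B(P)$ are again such pairs. Hence
$$G(P)\le\mathbb E\,G(\hat P'),\qquad2G(\bar P)\le G(\hat P)+G(\hat P').$$
It follows that
$$\mathbb E\,e^{\beta(G(P)-G(\hat P))}\le\mathbb E\,e^{\beta(G(\hat P')-G(\hat P))}\le\mathbb E\,e^{2\beta(G(\hat P')-G(\bar P))}.$$
Given the unordered pairs $\{w_i,w_i'\}$, the points $w_i'$ are independent with average law $\bar P$. So (5) applies conditionally, with $2\beta$ in place of $\beta$, and bounds the right side by $12\exp(256\beta^2\theta B/n)$. Adding (5) completes the proof. ∎

**Proof of Theorem 2.**

*Step 1: caps exist.* For $t\ge1$ and $(1+Y)P$ in the ball, $P|Y|\le2$ and the monotonicity of $\varphi(1+y)/y$ give
$$P[|Y|\min(|Y|,B)]\le2t+B\,P[Y\mathbf 1\{Y>t\}]\le2t+\frac{B\rho t}{\varphi(1+t)}.$$
By superlinearity, choose $t$ with $\rho t/\varphi(1+t)\le\theta/2$. Then $B=4t/\theta$ satisfies (1).

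*Step 2: capping changes little.* Let $\theta=\epsilon/(2H)$. For $(1+Y)P$ in the ball, (1) gives $P[Y\mathbf 1\{Y>B\}]\le\theta$. Set $Y$ to zero on $\{Y>B\}$, and scale down its negative part to restore mean zero. This does not increase the divergence, and moves the law by at most $\theta$ in total variation.

So replacing the balls by capped balls raises each value by an amount in $[0,H\theta]$. It suffices to bound the suboptimality in the capped model by $\epsilon/2$. In Step 3, $L_h$ and $\sigma_h^2$ refer to that model.

*Step 3: the capped model.* For $Q=(1+Y)P\in\mathcal U^B(P)$, let $u=(f-Qf)^2\in[0,1]$. Then
$$Pu=Qu-P[Yu]\le Qu+\tfrac12Pu+\tfrac12\theta B .$$
Hence $\mathrm{Var}_{P_h}f\le2\sigma_h^2(f)+\theta B$.

At a robust stage, $\hat L_hf-L_hf=(\hat P_h-P_h)f+G(\hat P_h)-G(P_h)$. At a nominal stage the $G$ terms are absent. For $\beta\le n/(64B)$, the Cauchy–Schwarz inequality, Lemma 1(ii) and Proposition 3 give
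$$\mathbb E\,e^{2\beta|\hat L_hf-L_hf|}\le7\exp\Big(\frac{\beta^2}n\big(16\sigma_h^2(f)+2056\,\theta B\big)\Big).$$
With $\alpha=16\beta/n\le1/4$, the hypothesis of Proposition 1 therefore holds with $\Lambda=\log8+2056\beta^2\theta B/n$ and $\bar Q_h=P_h$.

Put $\Gamma=H(\log(8A)+\kappa)+\log(2/\delta)$. With probability at least $1-\delta$, the suboptimality is at most
$$\frac\beta n(32+2056\,\epsilon B)+\frac{2\Gamma}\beta .$$
Take $\beta=8\Gamma/\epsilon$. The assumed bound on $n$ ensures that $\beta\le n/(64B)$ and that each term is at most $\epsilon/4$. This proves (a).

*Step 4: non-superlinear divergences.* Here $\varphi(1+y)\le\varphi'_\infty y$ for $y\ge0$. Let the disturbance contain a coordinate $U$ that is uniform on $[M]$. The law $(1-\theta)P+\theta P(\cdot\mid U=j)$ has divergence at most $\theta\varphi'_\infty+\varphi(1-\theta)$. This is at most $\rho$ for a small $\theta>0$ that does not depend on $M$. Thus $M(\theta)=\infty$, and Theorem 1 rules out state-free learning.

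For (b), and for use in Appendix B.3, define
$$g(p)=\max\{q:D_\varphi(\mathrm{Ber}(q)\|\mathrm{Ber}(p))\le\rho\}.$$
This is the largest mean that the adversary can give to a bit of nominal mean $p$. The upper bound is data processing. It is attained by changing the law of the bit and keeping the conditional law of everything else.

As $p'\downarrow0$, $D_\varphi(\mathrm{Ber}(1)\|\mathrm{Ber}(p'))$ tends to $\varphi(0)+\varphi'_\infty>\rho$. So we can choose $p'>0$ with $g(p')<1$, and then $p\in(g(p'),1)$.

Let both disturbances consist of $U$ and an independent $M\times2$ planted matrix. Stage 1 selects row $U$. Stage 2 selects a column and pays one minus the selected bit. This is a planted problem with $\gamma=p-g(p')>0$ and $N=2n$. Proposition 4 proves (b), with $\epsilon=\theta\gamma/3$. ∎

### B.3 Proof of Theorem 3

*Step 1: upper bounds.* Every Rényi ball has KL radius at most $\kappa$. By Theorem 2, it suffices to exhibit a suitable $\theta$-cap.

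- For $k\ge2$, we have $PY^2\le e^\kappa-1$. Take $B=\max\{1,(e^\kappa-1)/\theta\}$.
- For $1<k<2$, there is $c_k>0$ with $\varphi(1+y)\ge c_k\min(y^2,|y|^k)$ on $[-1,\infty)$. This holds because the ratio of the two functions is continuous and positive, with positive limits at $0$ and $\infty$. For $B\ge1$, we also have $|y|\min(|y|,B)\le B^{2-k}\min(y^2,|y|^k)$. Take $B=\max\{1,(\rho/(c_k\theta))^{1/(k-1)}\}$.
- For $k=1$, we have $2\varphi(1+y)\ge y\log(1+y)$ for $y\ge0$, and $2\varphi(1+y)\ge y^2$ for $y\in[-1,0]$. Hence $|y|\min(|y|,B)\le2B\varphi(1+y)/\log(1+B)$. Take $B=e^{2\kappa/\theta}$.

Substituting $\theta=\epsilon/(2H)$ gives the three upper bounds.

*Step 2: the planted problem.* Let $T=\lfloor H/3\rfloor$, so $T\ge\max(2,H/4)$, and let $b=\lfloor e^\kappa\rfloor$. At every stage, the disturbance consists of a uniform symbol in $[b]$ and an independent planted matrix with $M_1=b^T$ and $M_2=A^T$.

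The first $T$ symbols select the row. Conditioning on one symbol has likelihood ratio $b\le e^\kappa$, so the adversary can select any row with probability $\theta=1$. The actions of the next $T$ stages select the column. The following $T$ stages form block 3, and any remaining stages do nothing.

Since $A\ge2$, we have $\log(Ab)\ge D/2$. If $\gamma\ge3\epsilon$, Proposition 4 with $N=nH$ gives
$$n\ge\frac{D}{64\chi^2}. \tag{6}$$

It remains to choose $p,p'$ and the reward. We use nonincreasing rewards $r(S)$ of the count $S$. By monotone coupling, a bit of nominal mean $p$ then has worst-case value $\mathbb E\,r(\mathrm{Bin}(T,g(p)))$. Put $x=4\epsilon/T$, so that $1-(1-x)^T\ge3\epsilon$ and $1/x\ge H/(16\epsilon)$.

*Step 3: orders $k\ge2$.* Take $p=e^{-\kappa}$, $p'=(1-2x)p$ and $r(S)=\mathbf 1\{S<T\}$. Then $g(p)=1$. By Cauchy–Schwarz, $g(p')\le\sqrt{e^\kappa p'}\le1-x$. So $\gamma\ge3\epsilon$ and $\chi^2=4x^2/(e^\kappa-1)$. Now (6) gives
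$$n\ge cD(e^\kappa-1)H^2/\epsilon^2 .$$

*Step 4: orders $k<2$.* Take $p'=0$, $r(S)=\mathbf 1\{S=0\}$, and
$$p=\min\{x,(x^k/\rho)^{1/(k-1)}\}\quad(k>1),\qquad p=xe^{-\kappa/x}\quad(k=1).$$
We check that $g(p)\ge x$. This is immediate if $p=x$. Otherwise, the divergence of $\mathrm{Ber}(x)$ from $\mathrm{Ber}(p)$ is at most $x^kp^{1-k}=\rho$ when $k>1$, and at most $x\log(x/p)=\kappa$ when $k=1$.

Since $g(0)=0$, we have $\gamma\ge3\epsilon$. Also $\chi^2=p/(1-p)\le2p$. So (6) gives the second terms in (b) and (c).

*Step 5: the term $DH/\epsilon^2$.* If $\kappa>1/8$, the bounds of Steps 3 and 4 already dominate this term, up to the permitted constants. Suppose $\kappa\le1/8$.

Take $p'=1/4$ and $q'=g(p')$. Pinsker's inequality gives $q'\in[1/4,1/2]$. Let $t=48\epsilon/\sqrt T$ and $p=p'+t(1-p')$, so that $\chi^2\le3t^2$. Mix both $\mathrm{Ber}(q')$ and $\mathrm{Ber}(p')$ with $\mathrm{Ber}(1)$, using weight $t$. Joint convexity gives $g(p)\ge q'+t/2$.

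Let $r(S)$ be $\frac12-\frac{S-Tq'}{6\sqrt T}$, clipped to $[0,1]$. For $q\in[q',q'+t/2]$ and $S'\sim\mathrm{Bin}(T-1,q)$, we have $|\mathbb ES'-Tq'|\le\sqrt T$. Chebyshev's inequality gives $|S'-Tq'|\le2\sqrt T$ with probability at least $3/4$. On this event, neither $r(S')$ nor $r(S'+1)$ is clipped. Therefore
$$-\frac{d}{dq}\,\mathbb E\,r(\mathrm{Bin}(T,q))=T\,\mathbb E[r(S')-r(S'+1)]\ge\frac{\sqrt T}8 .$$
Integrating over $q$ gives $\gamma\ge t\sqrt T/16=3\epsilon$. Now (6) gives $n\ge cDH/\epsilon^2$. The larger of two lower bounds is at least half their sum, which completes the proof. ∎

### B.4 Proof of Theorem 4

*Step 1: estimability.* We discretize the scalar dual variable, as in Xu et al. (2023). In Lemma 3, $f_\lambda$ takes values in $[0,1]$ and is nondecreasing in $\lambda$. So we may restrict to $\lambda\le1$, and rounding $\lambda$ up to a multiple of $\theta/2$ loses at most $\theta/2$. Lemma 1(ii) and a union bound over this grid give $n_1(\theta)=O(\theta^{-2}\log(2/\theta))$, for every metric.

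*Step 2: the forcing number.* Let $R=\rho(2/\theta)^{1/\ell}$. By Markov's inequality, a feasible coupling moves mass at most $\theta/2$ farther than $R$. So if $Q_j(E_j)\ge\theta$, the points whose $R$-ball meets $E_j$ have $P$-mass at least $\theta/2$. One $R$-ball meets at most $K(R)$ disjoint sets. Hence $M(\theta)\le2K(R)/\theta$.

Conversely, suppose $K(R)=\infty$ for some $R>0$. Let $P$ be the point mass at the center of an $R$-ball with arbitrarily many points. The adversary can move mass $\theta=\min\{1,(\rho/R)^\ell\}$ to any one of them, so $M(\theta)=\infty$. Theorem 1 now gives the characterization.

*Step 3: the line, with both stages robust.* Fix an integer $R\ge8\rho$. Encode the $M\times2$ binary matrices by distinct multiples of $R$, and use the planted law with $p=3/4$ and $p'=1/4$ at both stages.

Choose a rational $\eta>0$ with $M\eta\le\rho$. Stage 1 selects row $j$ if $w_1\equiv j\eta\pmod R$, and row 1 if there is no such $j$. A shift by $j\eta$ is feasible, so $\theta=1$.

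At stage 2, read the selected bit from the codeword at distance less than $R/2$ from $w_2$. If there is no such codeword, read it as one. The reward is one minus this bit. Turning a zero into a one requires a move of length at least $R/2$, and this length suffices. So the adversary can raise the mean of the bit by exactly $(2\rho/R)^\ell\le1/4$, and $\gamma=1/2$.

Proposition 4, with $\epsilon=1/6$, $\chi^2=4/3$ and $N=2n$, gives $n\ge\frac3{16}\log(M/2)$. ∎
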